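# Decentralized Digital PID Passivity-based Control of Averaged Converter Networks with Independent Clocks and Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog PID passivity-based control (PID-PBC) regulates a network of power converters for all positive gains, and each converter needs only its own passive output. Its midpoint discretization keeps the freedom in the gains. However, the guarantee concerns a discretized plant, and the controller uses the model, the whole state and a single clock. We construct a digital PID-PBC that needs none of these. Each converter reads delayed period averages of its own passive output, on its own clock. It feeds a saturated midpoint PID through a least-squares predictor and a self-tuning attenuator.

The plant is the continuous-time averaged model, of any order and with a possibly singular dissipation matrix. Measurements are noise-free, and the set points belong to an equilibrium whose duty ratios lie strictly within their limits. For all gains, constant sampling periods, known delays and initial conditions, we prove that all signals are bounded, the sampled outputs are square summable, and the attenuated gains have positive limits. Under a detectability condition that the analog controller also needs, the state converges from all initial conditions if and only if no undamped oscillation is invisible to all samplers. This holds whenever each period avoids a discrete set. No fixed linear controller with the same measurements stabilizes all such networks. Lyapunov stability is proved only for the PI version, under fast sampling and with a known bound on the order.

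## 1 Introduction

The averaged model of a power converter has an output with respect to which it is shifted passive, and a PID acting on that output is stabilizing for all positive gains [2,3]. The argument survives interconnection. Converters can therefore share a passive network, each under its own continuous-time (CT) PID-PBC, with no joint tuning [4,5].

In discrete time (DT), Moreschini, He, Ortega, Lu and Li [1] apply the implicit midpoint rule to the converter and to the PID, and obtain global stability for all gains. Three obstacles separate that result from its CT counterpart.

- **(O1)** The guarantee concerns the midpoint model. The converter itself follows a differential equation driven by a zero-order hold.
- **(O2)** The passive output depends on the next state. Computing it requires the present state and the model, which in a network means those of the whole network.
- **(O3)** All duty ratios are updated together. Separate converters have separate clocks and computation delays.

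The concluding section of [1] asks for a sampled-data PID-PBC that uses output measurements alone and involves no discretization of the plant. We provide one, and do so for networks, where all three obstacles are present.

Earlier work treats parts of the problem. The designs in [6,7] apply to converter networks but certify approximate DT models. The design in [8] uses the model and the state, with a sufficiently small period. The analyses in [9,10] trade the sampling period against known margins of the plant. Decentralized certificates such as [11] let the passivity excess of the network offset the shortage of the devices, and digital delay is a well-known cause of such a shortage [12]. Adaptive low-gain integral control [13] needs no model, but assumes a stable linear plant and a centralized controller. Universal stabilization by dense search [14] is also linear and centralized. We know of no result for nonlinear networks with undamped modes, unknown order and arbitrary independent sampling periods.

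Several ingredients are borrowed. Period averages preserve the power balance under a hold [15]. Our anti-windup is the conditioning technique of [16]. Constrained least-squares filters for signals that obey an unknown recurrence are studied in [17]. Correcting a prediction by its last error, and scaling by accumulated errors, come from optimistic online learning [18]. The closest argument is that of Hsieh, Antonakopoulos and Mertikopoulos [19], who show that individually adapted learning rates have positive limits in variationally stable games. There the feedback is a static Lipschitz function of actions taken in common rounds. Here the outputs can oscillate forever under constant inputs, their sensitivity grows with the stored energy, and there are no common rounds.

The contributions are the following.

- **C1** A local predictor with no plant model. Once its order is large enough, its error is bounded by the recent *increments* of the duty ratios and by the unmodeled terms (Proposition 3.1).
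- **C2** A causal, saturated PID that is shifted passive up to an explicit deficit, whatever signal it reads (Proposition 4.1).
- **C3** The main result. For the averaged model, with exact measurements and an interior equilibrium, the deficit is finite for all gains, periods, delays and initial conditions. For detectable networks this gives an exact criterion for global convergence (Proposition 5.1).
- **C4** Two complements. No fixed linear controller can replace the proposed one (Proposition 2.1). Under fast sampling, with a known bound on the order, the PI version is Lyapunov stable and tends to the CT PI-PBC with its nominal gains (Proposition 5.2).

Section 2 presents the model and the sampling scheme. Sections 3 and 4 study the predictor and the PID, and Section 5 closes the loop. Section 6 treats networks of buck-boost converters, and Section 7 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell^1$ norm, and $\tilde{(\cdot)}=(\cdot)-(\cdot)^\star$. The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend on the plant, the tuning, the clocks and a bound on the initial data. They never depend on time.

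## 2 Preliminaries

### 2.1 CT model of a converter network

An interconnection of averaged converters and linear RLC elements has the same form as a single converter [1,5]:

$$
\dot x=\Big(J_0-R+\sum_{i=1}^m u_iJ_i\Big)Qx+\Big(G_0+\sum_{i=1}^m u_iG_i\Big)E-d. \tag{1}
$$

Here $x\in\mathbb R^n$, $J_i=-J_i^\top$, $R=R^\top\ge0$, $Q=Q^\top>0$, and $E$ is constant. The input is divided among $p$ *units*, $u=(u^1,\dots,u^p)$. Each $u^j$ is confined to a compact convex set $U_j$, and $U=\prod_jU_j$. Throughout, $(x^\star,u^\star)$ is an equilibrium of (1) for $d=0$, with $u^\star$ in the interior of $U$.

The term $d$, absent from [1], represents unmodeled dissipative elements.

**Assumption 1.** The signal $d$ is locally square integrable, and there are $\rho>0$ and $\beta\ge0$ such that

$$
\int_0^T\tilde x^\top Qd\,dt\ \ge\ \rho\int_0^T\frac{|d|^2}{1+|\tilde x|}\,dt-\beta\qquad\text{for all }T\ge0 .
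$$

This covers $d=0$, output strictly shifted passive loads of any dimension, and the diodes of Section 6. For $d=0$ the closed loops below have solutions on $[0,\infty)$, because the plant is linear between updates. Otherwise, our statements concern every solution defined on $[0,\infty)$.

### 2.2 The passive output and the CT PID-PBC

Let $A(u)=(J_0-R+\sum_iu_iJ_i)Q$, let $g(x)$ have columns $J_iQx+G_iE$, and put $g^\star=g(x^\star)$. Then

$$
\dot{\tilde x}=A(u)\tilde x+g^\star\tilde u-d,\qquad y:=\mathcal C\tilde x,\quad \mathcal C:=(g^\star)^\top Q. \tag{2}
$$

The block $y^j=\mathcal C_j\tilde x$ involves only the voltages and currents at the switches of unit $j$ and their set points. With $H(\tilde x)=\frac12\tilde x^\top Q\tilde x$,

$$
\dot H=-\tilde x^\top QRQ\tilde x-\tilde x^\top Qd+\sum_{j=1}^p(\tilde u^j)^\top y^j. \tag{3}
$$

The CT PID-PBC is $\dot\xi=y$, $u=-K_Py-K_I\xi-K_D\dot y$, with block diagonal gains and $\xi^\star=-K_I^{-1}u^\star$.

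**Assumption 2 (detectability).** Let $\bar u\in U$ be constant, and let $z$ be a bounded solution on $\mathbb R$ of

$$
\dot z=A(\bar u)z+g^\star(\bar u-u^\star) \tag{4}
$$

with $RQz\equiv0$ and $\mathcal Cz\equiv0$. Then $z\equiv0$ and $\bar u=u^\star$.

Solutions of (4) that are bounded on $\mathbb R$ are trigonometric polynomials. Hence a violation of Assumption 2 gives a trajectory $(x^\star+z,-K_I^{-1}\bar u)$ of the CT loop that does not tend to $(x^\star,\xi^\star)$, so the analog controller needs this assumption too. When $g^\star$ has full column rank, it follows from the damping condition $R+g^\star K_P(g^\star)^\top>0$ of [1].

### 2.3 Sampling with independent clocks

Unit $j$ has a period $\delta_j>0$, sampling instants $t_k^j=t_0^j+k\delta_j$ with $t_0^j\in[0,\delta_j)$, and an integer delay $\tau_j\ge1$. No relation between the clocks is assumed. We drop the index $j$ when discussing one unit.

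The unit applies $u_{-1}$ before $t_0$ and $u_k$ on $[t_k,t_{k+1})$. It measures only

$$
y_k:=\frac1\delta\int_{t_k}^{t_{k+1}}y^j(t)\,dt ,
$$

and $u_k$ may depend on $y_i$ only for $i\le k-\tau$. Thus $\tau=1$ expresses causality, and $\tau=2$ leaves a full period for computation. The energy that the unit supplies in (3) during period $k$ is exactly $\delta\tilde u_k^\top y_k$. The difficulty is that $y_k$ is unknown when $u_k$ is chosen.

A *hidden oscillation* is a nonzero solution of $\dot z=A(u^\star)z$ such that $RQz\equiv0$ and $\mathcal C_jz$ has zero average on $[t_k^j,t_{k+1}^j]$ for all $j$ and all $k\in\mathbb Z$.

Let $\Omega$ consist of $0$ and the real $\omega$ for which $\mathrm i\omega$ is an eigenvalue of $A(u^\star)$. A period $\delta$ is *nonresonant* if

$$
(\omega-\omega')\delta\notin2\pi\mathbb Z\qquad\text{for all distinct }\omega,\omega'\in\Omega .
$$

This is the classical condition of non-pathological sampling. The resonant periods form a discrete set, which is empty if $A(u^\star)$ is Hurwitz.

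### 2.4 Failure of fixed linear controllers

Consider a switched source that feeds an RL load in parallel with a series LC branch. In normalized coordinates,

$$
\dot{\tilde x}_1=-\tilde x_1+\tilde u,\quad \dot{\tilde x}_2=-\omega\tilde x_3+\sqrt\varepsilon\,\tilde u,\quad \dot{\tilde x}_3=\omega\tilde x_2,\quad y=\tilde x_1+\sqrt\varepsilon\,\tilde x_2. \tag{5}
$$

For $\varepsilon>0$ and $0<\omega\delta<\pi$, Assumption 2 holds and $\delta$ is nonresonant. The following obstruction is in the spirit of [20].

**Proposition 2.1.** Fix $\delta>0$. Let $\tilde u=-\mathcal K(\lambda)y$ be a finite-dimensional linear time-invariant DT controller with strictly proper $\mathcal K\ne0$. If it asymptotically stabilizes the RL load alone, there is $\omega\in(0,\pi/\delta)$ such that its loop with (5) is exponentially unstable for all small $\varepsilon>0$.

*Proof.* Let $Y_0(\lambda)$ be the transfer function from $\tilde u_k$ to $y_k$ for the RL load. The function $\Phi=\mathcal K/(1+\mathcal KY_0)$ is nonzero, analytic on $|\lambda|\ge1$, and zero at infinity. Its real part therefore has zero mean on the unit circle without vanishing identically there. By symmetry and continuity, $\operatorname{Re}\Phi(\lambda_0)<0$ for some $\lambda_0=e^{\mathrm i\varphi}$ with $0<\varphi<\pi$.

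Take $\omega=\varphi/\delta$. Averaging the step response $\varepsilon\sin(\omega t)/\omega$ of the LC branch gives its sampled transfer function

$$
\varepsilon\kappa\,\frac{\lambda^2-1}{\lambda^2-2\lambda\cos\varphi+1},\qquad \kappa=\frac{1-\cos\varphi}{\omega^2\delta}>0 .
$$

The closed-loop pole near $\lambda_0$ solves $\lambda^2-2\lambda\cos\varphi+1+\varepsilon\kappa(\lambda^2-1)\Phi(\lambda)=0$. It equals $\lambda_0(1-\varepsilon\kappa\Phi(\lambda_0))+O(\varepsilon^2)$, which lies outside the unit circle. ∎

The instability persists when a small resistance is added to the LC branch. The remaining choice $\mathcal K=0$ leaves that branch undamped.

## 3 Prediction of the Sampled Passive Output

In [1] the passive output of the coming period is computed from the model. We estimate it from past outputs. For $\theta\in\mathbb R^N$ and a vector sequence $f$, define the residual

$$
(\mathcal F_\theta f)_i=f_i-\sum_{l=0}^{N-1}\theta_lf_{i-\tau-l}.
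$$

At step $k$ the unit has an order $N=N_k$, specified in Section 4. With $I=\{k-\tau-N+1,\dots,k-\tau\}$, it takes any solution of a convex least-squares problem and predicts $y_k$:

$$
\theta\in\arg\min_{\|\theta\|_1\le2^N}\ \sum_{i\in I}|(\mathcal F_\theta y)_i|^2,\qquad
\hat y_k=\sum_{l=0}^{N-1}\theta_ly_{k-\tau-l}. \tag{6}
$$

The error is $e_k:=y_k-\hat y_k=(\mathcal F_\theta y)_k$.

For a time interval $W$, let $P(W)$ be the sum of $|u_k^j-u_{k-1}^j|^2$ over the updates of *all* units that occur in $W$. Let $D(W)=\int_W|d|^2dt$.

**Proposition 3.1.** Suppose that $N\ge(n+1)\tau$ and $k\ge L:=2(N+\tau)$. Put $W=[t_{k-L},t_{k+1})$ and $X=1+\sup_W|\tilde x|$. Whatever values the units apply,

$$
|e_k|^2\le c\,4^NN^4\big(\delta^2X^2P(W)+\delta D(W)\big). \tag{7}
$$

The constant depends only on the matrices in (2), the delays and the ratios of the periods.

*Proof. Step 1: freezing the input.* Let $\bar u=u(t_{k-L})$, and let $z$ solve (4) with $z(t_{k-L})=\tilde x(t_{k-L})$. Then

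$$
\tfrac{d}{dt}(\tilde x-z)=A(\bar u)(\tilde x-z)+g(x)(u-\bar u)-d .
$$

The flow of $A(\bar u)$ does not increase $H$, so

$$
\sup_W|\tilde x-z|\le c\int_W\big(X|u-\bar u|+|d|\big)dt .
$$

The interval $W$ has length at most $5N\delta$ and contains at most $cN$ updates. By the Cauchy–Schwarz inequality, $|u-\bar u|^2\le cNP(W)$ on $W$. Let $\zeta_i$ be the average of $\mathcal C_jz$ on $[t_i,t_{i+1}]$, and let $r=\max_{k-L\le i\le k}|y_i-\zeta_i|$. We obtain

$$
r^2\le cN^3\big(\delta^2X^2P(W)+\delta D(W)\big). \tag{8}
$$

*Step 2: a recurrence.* The vector $(z(t_i),1)$ evolves by a fixed matrix of size $n+1$, whose eigenvalues lie in the closed unit disc. The average $\zeta_i$ is a fixed linear function of this vector. The coefficients of the characteristic polynomial $\chi$ have $\ell^1$ norm at most $2^{n+1}$. Starting from $\lambda^n$, multiply by $\lambda$ and reduce modulo $\chi$, $\tau$ times. This gives

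$$
\lambda^{n+\tau}\equiv\sum_{l=0}^n\theta_l^\circ\lambda^{n-l}\pmod\chi,\qquad\|\theta^\circ\|_1\le2^{(n+1)\tau}.
$$

By the Cayley–Hamilton theorem, $\mathcal F_{\theta^\circ}\zeta=0$. Padded with zeros, $\theta^\circ$ is feasible in (6).

*Step 3: comparing the filters.* The residuals at $i\in I\cup\{k\}$ involve only indices between $k-L$ and $k$. For these $i$ and every feasible $\theta'$,

$$
|(\mathcal F_{\theta'}(y-\zeta))_i|\le r':=(1+2^N)r .
$$

Comparing the minimizer $\theta$ with $\theta^\circ$ gives $|(\mathcal F_\theta y)_i|\le\sqrt Nr'$ on $I$. Hence $|(\mathcal F_\theta\zeta)_i|\le2\sqrt Nr'$ on $I$.

The two filters commute, so $\mathcal F_{\theta^\circ}\mathcal F_\theta\zeta=0$. In particular,

$$
(\mathcal F_\theta\zeta)_k=\sum_{l=0}^n\theta_l^\circ(\mathcal F_\theta\zeta)_{k-\tau-l},
$$

and all indices on the right belong to $I$. Therefore $|e_k|\le(1+2\sqrt N\|\theta^\circ\|_1)r'\le c\sqrt N2^Nr$. Together with (8), this proves (7). ∎

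The proof does not require $\theta$ to be close to $\theta^\circ$, so no excitation is needed. The other clocks enter only through the number and size of the updates in $W$.

## 4 Shifted Passivity of the DT PID up to a Deficit

Each unit chooses symmetric gains $K_P>0$, $K_I>0$, $K_D\ge0$, a number $\gamma>0$ and an integer $N_{\min}\ge1$. With $\Delta_k:=|u_k-u_{k-1}|$, it computes

$$
\begin{aligned}
S_k&=S_{k-1}+\gamma\big(|e_k|^2+\Delta_k^2\big), &\qquad \sigma_k&=\sqrt{S_{k-\tau}},\\
N_k&=N_{\min}+\big\lfloor\tfrac1{25}\log_2S_{k-\tau}\big\rfloor, & a_k&=(\hat y_k+e_{k-\tau})/\sigma_k .
\end{aligned} \tag{9}
$$

Put $M=K_P+\frac\delta2K_I+\frac1\delta K_D$, and let $\Pi$ be the projection onto $U_j$ in the norm $(v^\top M^{-1}v)^{1/2}$. The control law is

$$
\begin{aligned}
b_k&=-K_I\xi_k+\tfrac1\delta K_Dw_{k-1}, &\qquad u_k&=\Pi(b_k-Ma_k),\\
w_k&=M^{-1}(b_k-u_k), & \xi_{k+1}&=\xi_k+\delta w_k .
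\end{aligned} \tag{10}
$$

The initial data are arbitrary. They consist of $\xi_0$, $w_{-1}$, $u_{-1}\in U_j$, bounded stored values $y_k,e_k$ for $k<0$, and $1\le S_{-\tau}\le\dots\le S_{-1}$. The law (6), (9), (10) respects the delay, and it uses neither $u^\star$ nor $n$.

Equations (10) imply

$$
u_k=-K_Pw_k-\tfrac12K_I(\xi_{k+1}+\xi_k)-\tfrac1\delta K_D(w_k-w_{k-1}). \tag{11}
$$

This is the midpoint PI of [1] with a backward-difference derivative. Its input $w_k$ equals $y_k$ when the predictions are exact, $\sigma_k=1$ and the limits are inactive.

**Proposition 4.1.** Let $P_K=\sum_{k=0}^K\Delta_k^2$. There is a constant $c$ such that, for *every* sequence $(y_k)_{k\ge0}$ and every $K\ge0$,

$$
\delta\sum_{k=0}^K\tilde u_k^\top y_k+\frac1c\Big(P_K^{3/2}+\sum_{k=0}^K\big(|w_k|^2+|w_k-a_k|\big)\Big)\le c\sqrt{S_K}. \tag{12}
$$

Moreover, $|\tilde\xi_k|+|w_k|\le c$ for all $k$.

*Proof. Step 1: the linear part.* Define

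$$
H_c(k)=\tfrac12\tilde\xi_k^\top K_I\tilde\xi_k+\tfrac12w_{k-1}^\top K_Dw_{k-1}.
$$

By (11) and the convexity of the second term,

$$
H_c(k+1)-H_c(k)\le-\delta\tilde u_k^\top w_k-\delta w_k^\top K_Pw_k. \tag{13}
$$

Regard the equations for $b_k$, $w_k$ and $\xi_{k+1}$ as a linear system with state $(\tilde\xi_k,w_{k-1})$ and input $\tilde u_k$. For zero input, (13) gives $w_k\to0$, and then (11) gives $\tilde\xi_k\to0$. This system is therefore exponentially stable. Its actual input is bounded because $U_j$ is compact, so $\tilde\xi_k$, $w_k$ and $H_c(k)$ are bounded.

*Step 2: the saturation.* Let $\nu_k=w_k-a_k=M^{-1}(b_k-Ma_k-u_k)$. The projection satisfies $\nu_k^\top(v-u_k)\le0$ for all $v\in U_j$. Since $U_j$ contains a ball of some radius $\mu>0$ about the equilibrium input,

$$
\tilde u_k^\top\nu_k\ge\mu|\nu_k|. \tag{14}
$$

*Step 3: summation by parts.* By (9),

$$
y_k=\sigma_k(w_k-\nu_k)+e_k-e_{k-\tau}. \tag{15}
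$$

Multiply by $\delta\tilde u_k^\top$, use (13) and (14), and sum. Since $\sigma_k$ is nondecreasing,

$$
\begin{aligned}
\delta\sum_{k=0}^K\tilde u_k^\top y_k&+\sigma_KH_c(K+1)+\delta\sum_{k=0}^K\sigma_k\big(w_k^\top K_Pw_k+\mu|\nu_k|\big)\\
&\le\sigma_0H_c(0)+(\sigma_K-\sigma_0)\max_{k\le K}H_c(k)+\delta B_K,
\end{aligned} \tag{16}
$$

where $B_K=\sum_{k=0}^K\tilde u_k^\top(e_k-e_{k-\tau})$. Collecting the coefficient of each $e_k$ gives

$$
B_K\le2\tau\max_{0\le k\le K}|\tilde u_k|\max_{-\tau\le k\le K}|e_k|+\sum_{k=0}^{K-\tau}\sum_{l=1}^\tau|e_k|\Delta_{k+l}. \tag{17}
$$

This is the purpose of the term $e_{k-\tau}$ in (9). Apart from boundary terms, prediction errors are now multiplied by increments of the input.

*Step 4: absorbing the errors.* Write $s_k=\sqrt{S_k}$. By (11), $\Delta_k\le c(|w_k|+|w_{k-1}|+|w_{k-2}|)$ for $k\ge1$. For $i\in\{0,1,2\}$ and $k\ge2$ we have $s_k=\sigma_{k-i}+(s_k-s_{k-i-\tau})$. The differences in parentheses sum to at most $(\tau+2)s_K$. Since $w_k$ and $\Delta_k$ are bounded,

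$$
\sum_{k=0}^Ks_k\Delta_k^2\le c\sum_{k=0}^K\sigma_k|w_k|^2+cs_K. \tag{18}
$$

From (9), $\max_{k\le K}|e_k|\le cs_K$, and

$$
\sum_{k=0}^K\frac{|e_k|^2}{s_k}\le\frac1\gamma\sum_{k=0}^K\frac{S_k-S_{k-1}}{s_k}\le\frac{2s_K}\gamma .
$$

For any $\varepsilon>0$,

$$
|e_k|\Delta_{k+l}\le\varepsilon s_{k+l}\Delta_{k+l}^2+\frac{|e_k|^2}{4\varepsilon s_k}.
$$

Choose $\varepsilon$ small. By (17) and (18), $\delta B_K$ is then at most $cs_K$ plus half of the sum in (16) that contains $K_P$. The other terms on the right of (16) are at most $cs_K$ by Step 1. Hence

$$
\delta\sum_{k=0}^K\tilde u_k^\top y_k+\frac1c\sum_{k=0}^K\sigma_k\big(|w_k|^2+|\nu_k|\big)\le cs_K .
$$

Finally, $S_k\ge\gamma P_k$ gives, with $P_{-1}=0$,

$$
\sum_{k=0}^Ks_k\Delta_k^2\ge\sqrt\gamma\sum_{k=0}^K\sqrt{P_k}\,(P_k-P_{k-1})\ge\tfrac23\sqrt\gamma\,P_K^{3/2}.
$$

Combining the last two inequalities with (18) and $\sigma_k\ge1$ proves (12). ∎

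## 5 Closed-Loop Convergence and Stability

Proposition 4.1 bounds the energy injected by the units in terms of their prediction errors. Proposition 3.1 bounds those errors in terms of the stored energy and the motion of the inputs. The composition of these bounds is sublinear, so no small-gain condition is needed.

**Proposition 5.1 (main result).** Consider the network (1), with $u^\star$ in the interior of $U$, under Assumption 1. Let every unit apply (6), (9), (10), with arbitrary tuning as in Section 4 and arbitrary clocks and delays as in Section 2.3.

**(i)** For all initial conditions,

$$
\sup_t|\tilde x(t)|+\sum_j\Big(\sup_kS_k^j+\sum_{k\ge0}|y_k^j|^2\Big)+\int_0^\infty\big(\tilde x^\top QRQ\tilde x+|d|^2\big)dt\le c,
$$

where $c$ is uniform over bounded sets of initial data. Each factor $1/\sigma_k^j$ has a positive limit, and each order $N_k^j$ is eventually constant.

**(ii)** If Assumption 2 also holds, then $u(t)\to u^\star$, and every integrator state tends to its equilibrium value.

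**(iii)** If Assumption 2 holds and there is no hidden oscillation, then $x(t)\to x^\star$ for all initial conditions. Under Assumption 2, there is no hidden oscillation when all periods are nonresonant.

**(iv)** If there is a hidden oscillation, the loop with $d=0$ has a trajectory that does not tend to $x^\star$.

*Proof of (i).* Fix $T\ge2\max_j\delta_j$. Let $K_j$ be the last period of unit $j$ completed by time $T$, and define

$$
S=\sum_jS^j_{K_j},\qquad P=\sum_jP^j_{K_j},\qquad X=1+\max_{[0,T]}|\tilde x|,\qquad D=\int_0^T|d|^2dt .
$$

*Step 1: the energy.* Integrate (3) over $[0,t]$, with $t\le T$. For each unit, this interval consists of complete periods and at most two incomplete ones. Inequality (12) applies to the complete periods, and the incomplete ones supply at most $cX$. With Assumption 1,

$$
H(\tilde x(t))+\int_0^t\Big(\tilde x^\top QRQ\tilde x+\frac\rho X|d|^2\Big)dt'+\frac1c\sum_j\Theta_j(t)\le c\big(\sqrt S+X\big). \tag{19}
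$$

Here $\Theta_j(t)\ge0$ is the expression in large parentheses in (12), taken over the periods completed by time $t$.

Maximizing over $t$ gives $X^2\le c(\sqrt S+X)$. Since $S\ge1$, this and (19) at $t=T$ yield

$$
X^2\le cS^{1/2},\qquad P\le cS^{1/3},\qquad D\le cS^{3/4}. \tag{20}
$$

*Step 2: the prediction errors.* Fix a unit and put $\bar N=N_{\min}+\frac1{25}\log_2S$. For $0\le k\le K_j$ we have $N_k\le\bar N$, and the constraint in (6) gives

$$
|e_k|\le c\,2^{\bar N}X. \tag{21}
$$

Every such index falls into at least one of three classes.

(a) *Indices with $N_k<(n+1)\tau$.* If there are any, they form an initial segment $0,\dots,k'$, and $S_{k'-\tau}\le2^{25(n+1)\tau}$. Hence $\sum_{k=0}^{k'-\tau}|e_k|^2\le c$. We apply (21) to the remaining indices, at most $\tau$ in number.

(b) *Indices with $k<2(N_k+\tau)$.* There are at most $c\bar N$ of them, and we apply (21).

(c) *All other indices.* Here Proposition 3.1 applies. The windows lie in $[0,T)$, and each instant belongs to at most $c\bar N$ of them. Also $P([0,T))\le P+c$, because $P$ omits at most one update per unit.

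Adding the three contributions,

$$
\sum_{k=0}^{K_j}|e_k|^2\le c\,4^{\bar N}\bar N^5\big(X^2(1+P)+D\big)\le c\,S^{1/12}\big(X^2(1+P)+D\big). \tag{22}
$$

The last step uses $4^{\bar N}=4^{N_{\min}}S^{2/25}$ and $2/25<1/12$.

*Step 3: closing the estimate.* Insert (20) and (22) into the definition (9) of $S_k$, and sum over the units:

$$
S\le c+cS^{1/3}+cS^{1/12}\big(S^{1/2}S^{1/3}+S^{3/4}\big)\le c\,S^{11/12}.
$$

Thus $S$ is bounded independently of $T$. By (19) and (20), so are $X$, the integrals in (i), and $\sum_k(|w_k|^2+|\nu_k|)$. Since $\sigma_k$ is bounded and $\sum_k|e_k|^2\le c$, identity (15) gives $\sum_k|y_k|^2\le c$. The sequences $\sigma_k$ and $N_k$ are nondecreasing and bounded, which proves the remaining claims.

*Proof of (ii).* Take any sequence $T_l\to\infty$. By (i), the functions $\tilde x(T_l+\cdot)$ are bounded and equicontinuous. Also $\Delta_k\to0$ for every unit. Along a subsequence, therefore:

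- $\tilde x(T_l+\cdot)$ tends locally uniformly to a bounded function $z$ on $\mathbb R$;
- $u(T_l+\cdot)$ tends locally uniformly to a constant $\bar u\in U$;
- $t_0^j-T_l$ tends to some $\varphi_j$ modulo $\delta_j$, for each $j$.

The sums and integrals in (i) are finite. It follows that $z$ solves (4), that $RQz\equiv0$, and that $\mathcal C_jz$ has zero average on every interval of the grid $\varphi_j+\delta_j\mathbb Z$.

The mean value $z_0$ of the trigonometric polynomial $z$ is then a constant solution of (4) with $RQz_0=0$ and $\mathcal Cz_0=0$. Assumption 2 gives $\bar u=u^\star$. The sequence $T_l$ was arbitrary, so $u(t)\to u^\star$. Since $w_k\to0$, (11) gives $\tilde\xi_k\to0$.

*Proof of (iii).* The function $z$ above satisfies $\dot z=A(u^\star)z$, and $H(z)$ is constant. Shift it back. The output $\mathcal C_jz(\cdot-T_l)$ has zero averages on the grid $\varphi_j+T_l+\delta_j\mathbb Z$, which tends to the actual grid $t_0^j+\delta_j\mathbb Z$.

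A subsequence of $z(\cdot-T_l)$ therefore converges to a solution $z'$ with $RQz'\equiv0$, with $H(z')=H(z)$, and with zero output averages on all the actual grids. If there is no hidden oscillation, then $z'=0$, and so $z=0$. Hence $\tilde x(t)\to0$.

Now suppose that all periods are nonresonant, and let $z$ be a hidden oscillation. It has constant energy, so $z=\sum_{\omega\in\Omega}z_\omega e^{\mathrm i\omega t}$. For all $j$ and $k$,

$$
\sum_{\omega\in\Omega}\Big(\int_0^{\delta_j}e^{\mathrm i\omega t}dt\Big)e^{\mathrm i\omega t_0^j}\big(e^{\mathrm i\omega\delta_j}\big)^k\,\mathcal C_jz_\omega=0 .
$$

By nonresonance the integrals are nonzero and the numbers $e^{\mathrm i\omega\delta_j}$ are distinct. Thus every $\mathcal C_jz_\omega$ vanishes. Assumption 2 gives $z=0$, a contradiction.

*Proof of (iv).* Let $z$ be a hidden oscillation. Take $\tilde x(0)=z(0)$, and start every unit with $\tilde\xi_0=0$, $\tilde u_{-1}=0$, $w_{-1}=0$ and zero stored outputs and errors. All measurements vanish, so $u\equiv u^\star$ and $\tilde x=z$. ∎

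The argument for (iv) applies to every controller that rests at $u^\star$ while it reads zeros.

One might suspect that convergence is obtained only by making the gains small. The next result shows that, under fast sampling, the attenuator hardly acts.

**Proposition 5.2.** Let $d=0$. For every unit take $K_D=0$, $N_{\min}\ge(n+1)\tau$, $\delta_j=h\bar\delta_j$ and $\gamma=h^2$, with all other tuning parameters independent of $h$. Start with $S_k=1$ and $y_k=e_k=0$ for $k<0$, and put

$$
V_0=|\tilde x(0)|^2+\sum_j\big(|\tilde\xi_0^j|^2+|\tilde u_{-1}^j|^2\big).
$$

**(i)** There is $c_0$, and for each $\bar V$ there is $h_0>0$, such that $h\le h_0$ and $V_0\le\bar V$ imply

$$
|\tilde x(t)|^2+|\tilde\xi_k^j|^2\le c_0V_0,\qquad S_k^j\le1+c_0hV_0\qquad\text{for all }t,k,j .
$$

In particular, for small $h$ the equilibrium is Lyapunov stable with respect to the data in $V_0$.

**(ii)** As $h\to0$ with these data fixed, $x$ converges uniformly on bounded intervals to its trajectory under the CT controllers

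$$
u=\Pi_0(-K_Py-K_I\xi),\qquad\dot\xi=-K_P^{-1}(u+K_I\xi). \tag{23}
$$

Here $\Pi_0$ is $\Pi$ with $M=K_P$. When the limits are inactive, (23) is the CT PI-PBC.

*Proof.* In this proof the constants are independent of $h\le1$ and $\bar V$. For $T\ge0$, let $Z$ be the largest value of $|\tilde x(t)|$, $|\tilde\xi_k^j|$ and $|\tilde u_k^j|$ reached by time $T$, including the initial values. Let $P$ and $\mathcal E$ be the sums of $\Delta_k^2$ and $|e_k|^2$ over all completed periods of all units. Put $\Lambda=Z^2+hP$.

Suppose that, up to time $T$,

$$
Z\le h^{-1/4}\quad\text{and}\quad S_k^j\le2. \tag{24}
$$

Then $N_k=N_{\min}$, so $|e_k|$ and $|a_k|$ are at most $c\max_{[0,T]}|\tilde x|$. Use this for the first $2(N_{\min}+\tau)$ errors, and (7) for the others. We find

$$
\mathcal E\le cZ^2+ch^2(1+Z)^2(P+Z^2)\le c\Lambda,\qquad S_k^j-1\le h^2(P+\mathcal E)\le ch\Lambda .
$$

In (16) we therefore have $(\sigma_K-\sigma_0)\max H_c\le ch\Lambda Z^2\le c\sqrt h\,\Lambda$. By (17),

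$$
\delta B_K\le ch\big(Z^2+\sqrt{P\mathcal E}\big)\le c\sqrt h\,\Lambda .
$$

Incomplete periods supply at most $chZ^2$. Adding (16) over the units and integrating (3) shows that $H$, each $H_c$, and $h\sum|w_k|^2$ are at most $cV_0+c\sqrt h\,\Lambda$ up to time $T$.

The projection is nonexpansive, so $|\tilde u_k|\le c(|\tilde\xi_k|+|a_k|)$. Since $K_D=0$, (11) gives $P\le c\sum|w_k|^2+cZ^2$. Consequently $\Lambda\le cV_0+c\sqrt h\,\Lambda$. For small $h$ this yields $\Lambda\le cV_0$ and $S_k^j-1\le chV_0$.

Between sampling instants $Z$ is continuous. At a sampling instant $Z$ grows by at most a constant factor, and $S_k^j$ grows by at most $ch^2Z^2$. If $h$ is small in terms of $\bar V$, condition (24) holds initially and therefore never fails. This proves (i).

For (ii), identity (15) gives

$$
a_k-y_k=(\sigma_k^{-1}-1)y_k-(e_k-e_{k-\tau})/\sigma_k .
$$

The sum $\mathcal E$ is bounded and $y(t)$ is uniformly Lipschitz. Hence the step function with values $a_k$ differs from $y^j(t)$ by $O(\sqrt h)$ in $L^2$ on bounded intervals. Moreover $M\to K_P$, and $\Pi\to\Pi_0$ uniformly on bounded sets. The loop (2), (23) is locally Lipschitz, so Gronwall's inequality proves the claim. ∎

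## 6 Application to Networks of Buck-Boost Converters

Take $p$ converters of the type studied in [1], and join their outputs by lines with incidence matrix $\mathcal B$:

$$
\begin{aligned}
L_j\tfrac{d}{dt}i_j&=u_jV_j-(1-u_j)v_j+\eta_j,\\
C_j\tfrac{d}{dt}v_j&=(1-u_j)i_j-v_j/r_j-\psi_j(v_j)-(\mathcal B\iota)_j,\\
L'_\ell\tfrac{d}{dt}\iota_\ell&=(\mathcal B^\top v)_\ell-R'_\ell\iota_\ell .
\end{aligned}
$$

Here $u_j\in[0,1]$, $V_j>0$, $r_j\in(0,\infty]$ and $R'_\ell\ge0$. The loads $\psi_j$ are nondecreasing and globally Lipschitz. For a bidirectional converter, $\eta_j=0$. For a unidirectional one, a diode clamps the averaged current: $i_j\ge0$, $\eta_j\ge0$ and $\eta_ji_j=0$.

Unit $j$ reads period averages of

$$
y^j=(V_j+v_j^\star)(i_j-i_j^\star)-i_j^\star(v_j-v_j^\star).
$$

It needs its source voltage and its two set points, and no other information about the circuit.

**Corollary 6.1.** Suppose that the graph is connected, that some $r_j$ is finite, and that every cycle contains a line with $R'_\ell>0$. Let the set points belong to an equilibrium with $i_j^\star>0$, $v_j^\star>0$ and $0<u_j^\star<1$. If all periods are nonresonant, every solution converges to that equilibrium, for all gains and delays. If every line has $R'_\ell>0$, all periods are nonresonant.

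*Proof.* Put the constants $\psi_j(v_j^\star)$ into $E$, and put $-\eta_j$ and $\psi_j(v_j)-\psi_j(v_j^\star)$ into $d$. Each nonlinear load contributes at least $|\psi_j(v_j)-\psi_j(v_j^\star)|^2/c$ to $\tilde x^\top Qd$. Each diode contributes $i_j^\star\eta_j$. The derivative of $i_j$ vanishes almost everywhere on $\{i_j=0\}$, so $\eta_j\le c(1+|\tilde x|)$ almost everywhere. Assumption 1 follows.

Consider a motion as in Assumption 2. From $y^j\equiv0$ we get $\tilde i_j=\alpha_j\tilde v_j$ with $\alpha_j>0$. Hence

$$
L_j\alpha_j\dot{\tilde v}_j=-(1-\bar u_j)\tilde v_j+(V_j+v_j^\star)(\bar u_j-u_j^\star).
$$

A solution of this scalar equation that is bounded on $\mathbb R$ is constant. Since $R'_\ell\tilde\iota_\ell\equiv0$ and the line currents are bounded, adjacent nodes have equal $\tilde v_j$. These voltages vanish at the resistive load, and hence everywhere. It follows that $\tilde i_j=0$ and $\bar u=u^\star$. The currents $\tilde\iota$ then form a circulation on the lossless lines, which contain no cycle. So $\tilde\iota=0$, and Assumption 2 holds. Proposition 5.1(iii) gives the first claim.

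If all lines are resistive, an undamped mode of $A(u^\star)$ has $\tilde\iota=0$. Connectedness then gives $\tilde v=0$, and the capacitor equations give $\tilde i=0$. Thus $A(u^\star)$ is Hurwitz. ∎

## 7 Concluding Remarks and Future Research

The global convergence of decentralized analog PID-PBC can be recovered on the CT averaged network by causal digital controllers that have no plant model and share neither a clock nor a communication channel. For a detectable network with an interior equilibrium and exact measurements, the only obstruction is an undamped oscillation that no unit can see. The controllers need not be passive, because their passivity deficit is controlled by prediction errors that are square summable in closed loop.

The result has the following limits, each of which suggests further work.

- Proposition 5.1 gives boundedness and convergence, but not Lyapunov stability or a rate. If the nominal gains are too large for the periods, a transient may be needed before the attenuators settle. The constants in the proof are very conservative, and we report no simulations.
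- Persistent noise or switching ripple can make $S_k$ grow without bound. An implementation would need a dead zone or a forgetting factor, which we have not analyzed.
- The periods are constant, and every unit runs the proposed law. Clock jitter and constant power loads are not covered.
- As in [1], the set points must belong to an equilibrium. Finding them on line when the loads are unknown is a separate problem.
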